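# A Max–Min Potential for Extended Spatially Coupled Systems: Application to BICM-ID

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takeuchi introduced extended spatially coupled (SC) systems, whose two update functions have $d$ and $\tilde d$ independently coupled arguments, and stated a potential condition for convergence to the best fixed point. We give a counterexample to that statement for every $(d,\tilde d)\ne(1,1)$ and replace it by a two-sided criterion. For arbitrary monotone updates, a convex potential is defined by a max–min formula. In the limit of wide windows and much longer chains, the state away from the boundaries settles between the smallest and largest minimizers of this potential. For analytic updates whose uncoupled recursion is within a small distance $\delta$ of the identity, Takeuchi's condition is proved to hold with a margin of order $\delta^2$, and this order is sharp. Under the same assumptions, corrected potentials reduce the margin to $\exp(-c/\sqrt\delta)$. In the erasure model of SC bit-interleaved coded modulation with iterative decoding (BICM-ID), the threshold is shown to obey the equal-area rule.

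## I. Introduction

Spatial coupling raises the belief-propagation threshold of regular low-density parity-check (LDPC) codes on the erasure channel to the maximum-a-posteriori (MAP) threshold [1]. For scalar recursions, this *threshold saturation* is governed by a potential function [2]–[4]. Its two-sided form, called Maxwell saturation in [2], locates the coupled fixed point between the extreme global minimizers of the potential. This paper proves such a statement for the extended SC systems of Takeuchi [5].

An extended system with $L$ sections and coupling width $W\le L$ obeys the density-evolution (DE) equations

$$u_l(i+1)=\frac1{W^d}\sum_{w_1,\dots,w_d=0}^{W-1}\varphi\big(v_{l+w_1}(i),\dots,v_{l+w_d}(i)\big),\qquad 0\le l<L,\tag{1}$$

$$v_l(i)=\frac1{W^{\tilde d}}\sum_{w_1,\dots,w_{\tilde d}=0}^{W-1}\psi\big(u_{l-w_1}(i),\dots,u_{l-w_{\tilde d}}(i)\big),\qquad W-1\le l<L.\tag{2}$$

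We rescale the states affinely so that they lie in $[0,1]$ and the target fixed point (FP) is $(1,1)$. The initial condition is $u_l(0)=0$, and $v_l(i)=1$ outside the range in (2). A subscript $0$ denotes restriction to the diagonal, as in $\varphi_0(v)=\varphi(v,\dots,v)$. The uncoupled recursion is $h=\varphi_0\circ\psi_0$.

Our standing assumption is that $\varphi:[0,1]^d\to[0,1]$ and $\psi:[0,1]^{\tilde d}\to[0,1]$ are Borel, nondecreasing in each argument, and satisfy $\varphi_0(1)=\psi_0(1)=1$. We call a system *smooth* if both functions are $C^2$ with positive first partial derivatives on the closed cubes.

Write $\triangle\psi(u)=\sum_j\partial_j^2\psi(u,\dots,u)$. Up to normalization, the potential proposed in [5] is

$$V(u)=\int_1^u\{t-h(t)\}\mu(t)\,dt,\qquad \mu(u)=\frac{1}{\varphi_0'(\psi_0(u))}\exp\left\{\int_1^u\frac{\triangle\psi}{\psi_0'}+\int_1^{\psi_0(u)}\frac{\triangle\varphi}{\varphi_0'}\right\}.\tag{3}$$

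Theorem 1 of [5] asserts that the state tends to the target if $1$ is the unique global minimizer of $V$. The limits there are $W=\alpha L\to\infty$, then $i\to\infty$, then $\alpha\to0$. For $d=\tilde d=1$ this is the known scalar result. We shall see that it is false for all other degrees, so a different potential is needed.

Let $\omega_j$ and $\tilde\omega_j$ be independent and uniform on $[0,1]$. Measuring position in units of $W$, define

$$T[P](x)=\mathbb E\,\varphi\big(v(x+\omega_1),\dots,v(x+\omega_d)\big),\qquad v(y)=\mathbb E\,\psi\big(P(y-\tilde\omega_1),\dots,P(y-\tilde\omega_{\tilde d})\big).\tag{4}$$

A *profile* is a nondecreasing function $\mathbb R\to[0,1]$. It is a *step profile* if it takes finitely many values. For $s\in(0,1)$ we use two classes:

- $\mathcal P(s)$ consists of the profiles that vanish on a left half-line and take some value $\ge s$.
- $\mathcal Q(s)$ consists of the profiles that equal $1$ on a right half-line and take some value $<s$.

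Put

$$\underline\theta(P)=\inf_{x:P(x)>0}\{T[P](x)-P(x)\},\qquad \overline\theta(Q)=\sup_{x:Q(x)<1}\{T[Q](x)-Q(x)\},$$

$$\Theta(s)=\sup_{P\in\mathcal P(s)}\underline\theta(P),\qquad U(u)=\int_u^1\Theta(s)\,ds.\tag{5}$$

Since $\Theta$ is bounded and nonincreasing, the potential $U$ is convex on $[0,1]$. Let $[s_-,s_+]$ be its set of minimizers. Then $\Theta(s)>0$ for $s<s_-$, and $\Theta(s)<0$ for $s>s_+$. Our main result is the following.

**Theorem 1.** *Under the standing assumption alone, the following hold for every $s\in(0,1)$.*

1. *We have $\Theta(s)=\inf_{Q\in\mathcal Q(s)}\overline\theta(Q)$. Both this infimum and the supremum in (5) may be restricted to step profiles. For each $n\ge1$, the finite recursion (11) below determines $\Theta(s)$ within $(d+4)/n$.*
2. *If $\Theta(s)>\theta>0$, there is a constant $K$, independent of $W$ and $L$, such that for all $L\ge W>d/\theta$,*
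$$\min_l u_l(i)\ge s\quad\text{whenever}\quad i\ge\frac{K+L/W}{\theta/d-1/W}.$$
3. *If $\Theta(s)<-\theta<0$, there is a constant $K$, independent of $W$ and $L$, such that for all $L\ge W>d/\theta$,*
$$u_l(i)<s\quad\text{for all } i \text{ and all } KW\le l\le L-KW.$$

In the limits used in [5], every limit point of $L^{-1}\sum_lu_l(i)$ therefore lies in $[s_-,s_+]$. If $1$ is the unique minimizer of $U$, that is, $s_-=1$, then all $u_l(i)$ tend to $1$. So do all $v_l(i)$ when $\psi_0$ is continuous. If $1$ is not a minimizer, that is, $s_+<1$, then all but a fraction $O(W/L)$ of the sections stay away from $1$. As in [2], a tie between $1$ and other minimizers is left undecided.

The potential $U$ is not a closed formula, and it uses the values of $\varphi$ and $\psi$ away from the diagonals. The next theorem shows that this dependence is unavoidable, and identifies the best bounds on $\Theta$ that diagonal derivatives can provide. Set

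$$X=\min_{j\le d}\omega_j-\max_{j\le\tilde d}\tilde\omega_j,\qquad \rho=\inf_{\lambda>0}\mathbb E\,e^{\lambda X}.$$

**Theorem 2.** *Let $d+\tilde d>2$ and let $(\varphi,\psi)$ be smooth. Let $\mathcal C$ be the class of smooth systems that coincide with it in some neighborhoods of the diagonals. Let $\Theta^\wedge$ and $\Theta^\vee$ be the functions (5) for $(\varphi_0\circ\min,\psi_0\circ\min)$ and $(\varphi_0\circ\max,\psi_0\circ\max)$.*

1. *For every $s\in(0,1)$, $\inf_{\mathcal C}\Theta(s)=\Theta^\wedge(s)$ and $\sup_{\mathcal C}\Theta(s)=\Theta^\vee(s)$.*
2. *We have $\rho<1$ and $\rho\le4/\max\{d,\tilde d\}$. If $\rho\,(\max\varphi_0')(\max\psi_0')\le1$, then*
$$\Theta^\wedge(s)=\min_{u\le s}\{h(u)-u\},\qquad\Theta^\vee(s)=\max_{u\ge s}\{h(u)-u\}.$$
*Suppose in addition that $h(u_1)<u_1$ for some $u_1$, and that $h(u)>u$ for all $u<1$ close to $1$. Then $\mathcal C$ contains a system with $s_+\le u_1$ and a system with $s_-=1$.*
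3. *For each pair of degrees with $d+\tilde d>2$, there is a smooth system for which $1$ is the unique global minimizer of $V$, but $s_+\le3/8$.*

Part 3 contradicts [5, Theorem 1]. The argument in [5] expands the coupled operator to second order at a fixed smooth profile. The actual profile, however, may change substantially within one window.

Slowly varying profiles do arise when $h$ is close to the identity, which means that the two transfer curves are nearly matched. In this regime we can justify $V$ and correct it to every order. We use the following hypothesis.

**(A)** Let $\Omega$ and $\tilde\Omega$ be the open complex neighborhoods of $[0,1]$ of radii $r$ and $\tilde r$. The functions $\psi$ and $\varphi$ extend to holomorphic maps $\Omega^{\tilde d}\to\tilde\Omega$ and $\tilde\Omega^d\to\mathbb C$. The extensions are nondecreasing at real points, their first and second partial derivatives are bounded by $M$, and $|h'|\ge1/M$ on $\Omega$.

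For a small holomorphic function $Y$, put $Z=24Y/(\mu h')$ and define

$$H[Y](u)=T[P](0),\quad\text{where}\quad P''=\tfrac12Z'(P),\quad P(0)=u,\quad P'(0)^2=Z(u).\tag{6}$$

Here $P$ may be complex, and the choice of square root does not matter. Starting from $V_0=0$, define single-variate potentials by

$$V_{k+1}(u)=V_k(u)+\int_1^u\{t-H[V_k](t)\}\mu(t)\,dt.\tag{7}$$

Since $H[0]=h$, the first of them is $V_1=V$.

**Theorem 3.** *Assume (A), and let $\delta=\sup_\Omega|h(u)-u|>0$. There is a constant $C=C(r,M,d,\tilde d)$ with the following properties. If $k\ge1$ and $Ck^2\delta\le1$, then $V_k$ is well defined and real on $[0,1]$. With $\varepsilon_k=(Ck^2\delta)^{k+1}$:*

1. *If $V_k>\varepsilon_k$ on $[0,s]$ for some $s\in(0,1)$, then $\Theta(s)>0$. If moreover $h$ has no FP in $[s,1)$, then $s_-=1$.*
2. *If $V_k(u)<-\varepsilon_k$ for some $u\in[0,1]$, then $s_+<1$.*

*The order $\delta^2$ of $\varepsilon_1$ is sharp. For $(d,\tilde d)=(2,1)$ and suitable fixed $r$, $M$ and $c>0$, assertion 1 with margin $c\delta^2$ fails for systems with arbitrarily small $\delta$.*

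The potentials themselves are $O(\delta)$. For small $\delta$, the choice $k=\lfloor(eC\delta)^{-1/2}\rfloor$ gives $\varepsilon_k\le\exp\{-(eC\delta)^{-1/2}\}$.

We also record explicit bounds that need no small parameter.

**Proposition 1.** *Suppose that*
$$\varphi(\boldsymbol v)=F(a(v_1),\dots,a(v_d)),\qquad\psi(\boldsymbol u)=G(b(u_1),\dots,b(u_{\tilde d})).$$
*Here $F$ and $G$ are continuous nondecreasing maps from the unit cubes to $[0,1]$, the map $a:[0,1]\to[0,1]$ is nondecreasing with $a(1)=1$, and $b$ is an increasing bijection of $[0,1]$. Put $f=b\circ F_0$, $g=a\circ G_0$ and $g^{-1}(\zeta)=\inf\{p:g(p)\ge\zeta\}$. Let $z_-$ and $z_+$ be the smallest and largest minimizers of*
$$S(z)=\int_z^1\{f(\zeta)-g^{-1}(\zeta)\}\,d\zeta,\qquad g(0)\le z\le1.\tag{8}$$
*If $F$ and $G$ are convex in each argument separately, then $s_-\ge F_0(z_-)$. If they are concave in each argument separately, then $s_+\le F_0(z_+)$.*

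Every smooth system has representations of both kinds. Let $a$ be the increasing bijection of $[0,1]$ for which $a''(v)/a'(v)$ is the minimum of $\partial_j^2\varphi/\partial_j\varphi$ over all $j$ and all points with $v_j=v$. Choose $b$ from $\psi$ in the same way. The chain rule shows that $F$ and $G$ are separately convex. Taking maxima makes them separately concave. This use of curvature ratios follows Pratt [6].

The closest earlier results are the scalar theorems of [2], [3], and Proposition 1 combines their area argument with Jensen's inequality. Extensions to vectors, densities and several spatial dimensions [7]–[9] rely on a gradient structure, which we do not assume. It was already noted in [2] that another potential obtained from a continuum approximation [10] predicts a wrong threshold.

Traveling fronts of monotone recursions are known to exist under bistability and continuity hypotheses [11], [12]. Min–max formulas for front speeds of reaction–diffusion equations [13], [14] are the model for (5). Theorem 1 needs neither bistability nor continuity, and it applies to the finite chain. The idea of trapping a front by a weak spatial inhomogeneity comes from [11], [12]. Theorem 3 uses three classical devices: comparison with arcs of an ordinary differential equation [15], Nagumo's weighted Cauchy estimates [16], and optimal truncation [17].

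Section II treats BICM-ID and an LDPC example. Theorem 1 and Proposition 1 are proved in Section III. Sections IV and V prove Theorems 2 and 3.

## II. Application

### A. Spatially Coupled BICM-ID

The scheme studied in [5] maps $d+1$ bits to each symbol after an SC interleaver. Its analysis models the extrinsic channels as erasure channels [18], and we keep that model. Before rescaling, it has $\tilde d=1$, $\psi(u)=u$ and
$$\varphi(\boldsymbol v)=f_{\rm dem}\big(g_{\rm dec}(v_1),\dots,g_{\rm dec}(v_d)\big),$$
where $f_{\rm dem}$ and $g_{\rm dec}$ are the extrinsic information transfer (EXIT) functions of the MAP demodulator and of the decoder.

Conditioning on the set $J$ of unerased a priori bits gives
$$f_{\rm dem}(z_1,\dots,z_d)=\sum_{J\subset\{1,\dots,d\}}I_J\prod_{j\in J}z_j\prod_{j\notin J}(1-z_j).$$
Here $I_J$ is the mutual information between the bit of interest and the channel output given the bits in $J$, averaged over bit positions. Thus $f_{\rm dem}$ is affine in each argument. The averages in (1) pass inside it, and the model reduces to a scalar recursion of the type studied in [3].

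### B. EXIT Chart Analysis

Let $f_0(z)=f_{\rm dem}(z,\dots,z)$ and $u_{\rm opt}=f_0(1)$.

**Corollary 1.** *In the erasure model, suppose that $f_0$ is not constant and that $g_{\rm dec}$ is nondecreasing, possibly with jumps, with $g_{\rm dec}(u_{\rm opt})=1$. Let*
$$A(z)=\int_z^1\{f_0(\zeta)-g_{\rm dec}^{-1}(\zeta)\}\,d\zeta.$$
*If $A(z)>0$ for all $z\in[g_{\rm dec}(0),1)$, then $s_-=1$. If $A(z)<0$ for some such $z$, then $s_+<1$.*

*Proof.* Take $F=f_{\rm dem}/u_{\rm opt}$, $a(v)=g_{\rm dec}(u_{\rm opt}v)$, and let $b$ and $G$ be the identity. Both halves of Proposition 1 apply, and $S=A/u_{\rm opt}$. The nonconstant nondecreasing polynomial $F_0$ is strictly increasing, so $F_0(z)<1$ for $z<1$. ∎

Consider the 16-QAM example of [5], and let $S_{\rm t}$ and $S_{\rm m}$ be the top and middle areas between its EXIT curves. The interior local minimum of $A$ equals $S_{\rm t}-S_{\rm m}$, so the threshold is given by $S_{\rm t}=S_{\rm m}$.

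The values reported in [5], which we have not recomputed, are 5.29 dB for equal areas, 5.76 dB for the threshold of $V$, and 5.12 dB for the coded-modulation capacity. In this model the gap to capacity is therefore about 0.17 dB. The further 0.47 dB found in [5] is an artifact of $V$.

### C. An LDPC Example

In that example $V$ is pessimistic. It can also be optimistic for a standard code. The $(3,4)$-regular ensemble with erasure probability $\epsilon$ corresponds to
$$\varphi=1-\epsilon(1-v_1)(1-v_2),\qquad\psi=u_1u_2u_3.$$
Take $\epsilon=0.755$, which is beyond the Shannon limit $3/4$. Proposition 1, with $a$ and $b$ the identity, gives $S(0)=1/4-\epsilon/3<0$. Hence $s_+<1$.

Both Laplacians vanish. With $y(t)=1-(1-t)^3$, formula (3) becomes
$$2\epsilon V(1-x)=\int_0^x\left\{\frac t{y(t)}-\epsilon y(t)\right\}dt.$$
The integrand is nonnegative for $t\ge\epsilon$. Also $t/y(t)\ge\frac13+\frac t3+\frac{2t^2}9+\frac{t^3}9$, because the product of this cubic with $3-3t+t^2$ is $1-t^4(1-t)/9$. For $0<x\le\epsilon$, integrating and using $x^4\le\epsilon x^3$ gives
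$$2\epsilon V(1-x)\ge x\left(\tfrac13-0.966x+0.707x^2\right)>0.$$
So $1$ is the unique minimizer of $V$, which would predict decoding above capacity. In this example some partial derivatives vanish on faces of the cubes. The counterexamples in Sections IV and V-C have no such degeneracy.

## III. Proof of Theorem 1

### A. Sketch

A profile with $\underline\theta(P)>0$ advances under $T$, while a profile with $\overline\theta(Q)<0$ is a barrier. Sliding one profile against another shows that $\underline\theta(P)\le\overline\theta(Q)$. To close the gap, we add a weak linear tilt to the recursion and quantize its output. A FP of this tilted recursion has flat stretches, and cutting it there produces nearly optimal profiles of both kinds. These are then compared with (1) and (2).

Let $T_W$ be the operator (4) with each $\omega_j$ and $\tilde\omega_j$ rounded down to a multiple of $1/W$. On the grid $x=l/W$, it is the update (1), (2) without boundary conditions.

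Both $T$ and $T_W$ preserve order, commute with translations, and map a constant $m$ to $h(m)$. In particular, they map profiles to profiles. Their value at $x$ depends only on the input on $[x-1,x+1]$. Reversing both windows shows that they commute with the reflection $x\mapsto-x$. Finally, $T$ is unchanged if all $\omega_j,\tilde\omega_j$ are taken uniform on $[-\frac12,\frac12]$.

**Lemma 1.** *Every profile $P$ satisfies*
$$|T[P](x+c)-T[P](x)|\le d|c|,\tag{9}$$
$$|T_W[P](x)-T[P](x)|\le d/W.\tag{10}$$

*Proof.* The value $T[P](x)$ is the integral of a fixed $[0,1]$-valued function over $[x,x+1]^d$. When $x$ moves by $c$, the cube gains and loses volume at most $d|c|$. This gives (9).

Rounding changes each difference $\omega_j-\tilde\omega_k$ by less than $1/W$. By monotonicity,
$$T[P](x-1/W)\le T_W[P](x)\le T[P](x+1/W),$$
and (10) follows from (9). ∎

### B. Proof of Part 1

Let $P\in\mathcal P(s)$ and $Q\in\mathcal Q(s)$, and suppose that $c=\{\underline\theta(P)-\overline\theta(Q)\}/d>0$. After a translation, $P\le Q$. If $P(x+c)>0$ and $Q(x)<1$, then (9) yields
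$$P(x+c)\le T[P](x+c)-\underline\theta(P)\le T[P](x)-\overline\theta(Q)\le T[Q](x)-\overline\theta(Q)\le Q(x).$$
At all other $x$, the inequality $P(x+c)\le Q(x)$ is trivial. Repeating the argument gives $P(x+jc)\le Q(x)$ for every $j\ge1$. Hence $s\le\sup P\le\inf Q<s$, a contradiction. Therefore $\underline\theta(P)\le\overline\theta(Q)$.

For the reverse direction, fix $n\ge1$. Let $[y]_n$ be the largest element of $\{0,1/n,\dots,1\}$ not exceeding $\max\{y,0\}$. Identify a sequence $(R_l)_{l\in\mathbb Z}$ with the function $R(x)=R_{\lfloor nx\rfloor}$. Starting from $R=0$, iterate
$$R_l\leftarrow\Big[\,T_n[R](l/n)+l/n^3\,\Big]_n.\tag{11}$$
The iterates are nondecreasing in $l$ and in the iteration number. After the first step they equal $0$ for $l\le-n^3$ and $1$ for $l\ge n^3$. Each remaining entry can increase at most $n$ times, so a FP $R$ is reached within $2n^4$ steps.

Since $T_n[R](x)=T_n[R](\lfloor nx\rfloor/n)$, the FP equation and (10) give
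$$T[R](x)-R(x)\ge-\frac x{n^2}-\frac dn\qquad\text{if }R(x)>0,\tag{12}$$
$$T[R](x)-R(x)\le-\frac x{n^2}+\frac{d+2}n\qquad\text{if }R(x)<1.\tag{13}$$

Let $x_s=\min\{x:R(x)\ge s\}$. The function $R$ has at most $n$ jumps, so it is constant on at least one of any $n+1$ consecutive closed unit intervals.

Choose $y\in[x_s,x_s+n]$ such that $R$ is constant on $[y,y+1]$, and put $P=\min\{R,R(y)\}\in\mathcal P(s)$. For $x\le y$ we have $T[P](x)=T[R](x)$ and $P(x)=R(x)$. For $x\ge y$, the difference $T[P]-P$ is nondecreasing. Thus (12) gives
$$\underline\theta(P)\ge-x_s/n^2-(d+1)/n.$$

Likewise, choose $y'\in[x_s-n-1,x_s-1]$ such that $R$ is constant on $[y'-1,y']$, and put $Q=\max\{R,R(y')\}\in\mathcal Q(s)$. For $x\ge y'$ we have $T[Q]-Q=T[R]-R$. For $x\le y'$, the difference $T[Q]-Q$ is nondecreasing. Thus (13) gives
$$\overline\theta(Q)\le-x_s/n^2+(d+4)/n.$$

We have shown that
$$-\frac{x_s}{n^2}-\frac{d+1}n\le\underline\theta(P)\le\Theta(s)\le\inf_{\mathcal Q(s)}\overline\theta\le\overline\theta(Q)\le-\frac{x_s}{n^2}+\frac{d+4}n.$$
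So $-x_s/n^2$ approximates $\Theta(s)$ within $(d+4)/n$. Since $P$ and $Q$ are step profiles and $n$ is arbitrary, part 1 follows. ∎

The following consequence will be used later.

**Lemma 2.** *For $s\in(0,1)$,*
$$\inf_{u<s}\{h(u)-u\}\le\Theta(s)\le\sup_{u\ge s}\{h(u)-u\}.\tag{14}$$
*If $h$ is continuous, has no FP in $[s,1)$, and $\Theta(s)>0$, then $s_-=1$.*

*Proof.* For a step profile $Q\in\mathcal Q(s)$ with minimum $m$, evaluation far to the left gives $\overline\theta(Q)\ge h(m)-m$. For a step profile $P\in\mathcal P(s)$ with maximum $m$, evaluation far to the right gives $\underline\theta(P)\le h(m)-m$. This proves (14).

Under the additional hypotheses, (14) forces $h(u)>u$ throughout $[s,1)$. Let $s<s'<1$. A step profile in $\mathcal Q(s')$ either belongs to $\mathcal Q(s)$ or has its minimum in $[s,s')$. Hence
$$\Theta(s')\ge\min\Big\{\Theta(s),\ \min_{s\le u\le s'}(h(u)-u)\Big\}>0.\qquad∎$$

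### C. Proof of Parts 2 and 3

For part 2, choose $P\in\mathcal P(s)$ with $\underline\theta(P)\ge\theta$. Translate it so that $P=0$ on $(-\infty,0]$, and choose $K$ with $P(K)\ge s$. Put $c=\theta/d-1/W>0$. If $P(x+c)>0$, Lemma 1 gives
$$T_W[P](x)\ge T[P](x+c)-\theta\ge P(x+c).$$
The inequality $T_W[P](x)\ge P(x+c)$ is trivial otherwise.

Set $u_l(i)=1$ for $l\notin\{0,\dots,L-1\}$. The boundary conditions can only increase the update, so induction on $i$ gives
$$u_l(i)\ge P\big((l-L)/W+ci\big)\qquad\text{for all }l\in\mathbb Z.$$
For $l\ge0$, the right side is at least $s$ once $ci\ge K+L/W$.

For part 3, choose a step profile $Q\in\mathcal Q(s)$ with $\overline\theta(Q)\le-\theta$. By (10), $T_W[Q]\le Q$. Translate $Q$ and choose $K>2$ so that $Q=m<s$ on $(-\infty,0]$ and $Q=1$ on $[K-2,\infty)$. We may assume $L\ge2KW$, since the assertion is otherwise empty. Define
$$\hat u(x)=\max\{Q(K-1-x),\ Q(x-L/W+K-1)\}.$$
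This function equals $m$ on $[K-1,L/W-K+1]$, an interval of length at least $2$. On each window $[x-1,x+1]$ it therefore agrees with a single translate or reflected translate of $Q$. Hence $T_W[\hat u]\le\hat u$.

Moreover, $\hat u=1$ for $x\le1$ and for $x\ge L/W-1$. The right side of (2), evaluated on $\hat u(l/W)$, thus equals $1$ wherever the boundary condition is imposed. By induction, $u_l(i)\le\hat u(l/W)$ for all $i$, which proves part 3. ∎

### D. Proof of Proposition 1

Write $\bar p(x)=\int_{x-1/2}^{x+1/2}p(t)\,dt$. We use a form of the spatial integration argument of [3].

**Lemma 3.** *Let $p$ be a step profile with minimum $p_-$ and maximum $p_+$. Let $\gamma:[0,1]\to[0,1]$ be nondecreasing, and put $y=\gamma(\bar p)$. Then*
$$\int_{\mathbb R}\{f(\bar y)-p\}\,\bar y'\,dx=\int_{\gamma(p_-)}^{\gamma(p_+)}\{f(\zeta)-\gamma^{-1}(\zeta)\}\,d\zeta.\tag{15}$$

*Proof.* The functions $\bar p$ and $\bar y$ are nondecreasing, Lipschitz, and constant near $\pm\infty$. Put $J(x)=p(x)y(x+\frac12)+y(x)p(x+\frac12)$. Then $p\bar y'+y\bar p'=J(x)-J(x-\frac12)$ almost everywhere, so
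$$\int(p\bar y'+y\bar p')\,dx=p_+\gamma(p_+)-p_-\gamma(p_-).$$
By substitution, $\int y\bar p'\,dx=\int_{p_-}^{p_+}\gamma$. The formula for the integral of an inverse function now gives $\int p\bar y'\,dx=\int_{\gamma(p_-)}^{\gamma(p_+)}\gamma^{-1}$. Substituting $\zeta=\bar y$ in the term containing $f$ completes the proof. ∎

Suppose that $F$ and $G$ are separately convex. The window variables are independent, so Jensen's inequality applies to one argument at a time. For a profile $Q$ and $p=b(Q)$, it yields
$$b(T[Q])\ge f\big(\overline{g(\bar p)}\big).\tag{16}$$

Let $0<s<F_0(z_-)$, and suppose that $\Theta(s)\le0$. For each $\theta>0$, Theorem 1 provides a step profile $Q\in\mathcal Q(s)$ with $T[Q]\le Q+\theta$ everywhere. Put $m=\min Q$ and $z_\theta=g(b(m))$. Then $F_0(z_\theta)=h(m)\le s+\theta$, so $z_\theta<z_-$ for small $\theta$.

Apply Lemma 3 with $\gamma=\min\{g,z_-\}$. By (16) and the uniform continuity of $b$, we have $f(\bar y)-p\le o(1)$ uniformly as $\theta\to0$. Since $\bar y'\ge0$ has integral at most $1$, (15) gives $S(z_\theta)-S(z_-)\le o(1)$. Any limit point $z$ of $z_\theta$ is therefore a minimizer of $S$ with $F_0(z)\le s<F_0(z_-)$. This contradicts the definition of $z_-$, so $\Theta(s)>0$.

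In the concave case, (16) is reversed. Let $F_0(z_+)<s<1$, and suppose that $\Theta(s)\ge0$. Take step profiles $P\in\mathcal P(s)$ with $T[P]\ge P-\theta$ everywhere, and put $z_\theta=g(b(\max P))$. Then $F_0(z_\theta)\ge s-\theta$, so $z_\theta>z_+$ for small $\theta$. Lemma 3 with $p=b(P)$ and $\gamma=\max\{g,z_+\}$ gives $S(z_+)-S(z_\theta)\ge-o(1)$. A limit point of $z_\theta$ is then a minimizer larger than $z_+$, again a contradiction. ∎

## IV. Proof of Theorem 2

### A. Extremal Systems

Every member of $\mathcal C$ has the same diagonal functions. By monotonicity, its updates lie between $(\varphi_0\circ\min,\psi_0\circ\min)$ and $(\varphi_0\circ\max,\psi_0\circ\max)$. Hence $\Theta^\wedge\le\Theta\le\Theta^\vee$ on $\mathcal C$.

To approach the lower bound we use a regularized minimum. For $\eta\in(0,1)$, let $\xi_0,\dots,\xi_d$ be independent with an even $C^\infty$ density supported in $[-\eta/4,\eta/4]$. Define
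$$\pi_j(\boldsymbol v)=\mathbb E\min\{v_j+\xi_0,\ v_1+\eta+\xi_1,\ \dots,\ v_d+\eta+\xi_d\}.$$
These functions are $C^\infty$ and nondecreasing. Every entry in the minimum is at least $\min\boldsymbol v+\xi_0$, and the expected minimum is at most the expectation of any entry. Therefore
$$\min\boldsymbol v\le\pi_j(\boldsymbol v)\le\min\{v_j,\ \min\boldsymbol v+\eta\}.$$
If $\max\boldsymbol v-\min\boldsymbol v\le\eta/2$, the first entry is always the smallest, and $\pi_j(\boldsymbol v)=v_j$.

It follows that
$$\varphi_\eta=(1-\eta)\,\varphi(\pi_1,\dots,\pi_d)+\eta\,\varphi$$
is $C^2$, has positive partial derivatives, and equals $\varphi$ near the diagonal. It converges uniformly to $\varphi_0\circ\min$ as $\eta\to0$. Define $\psi_\eta$ in the same way.

The limit functions are uniformly continuous, so the operators (4) converge uniformly over all profiles and positions. The corresponding functions $\Theta$ therefore converge uniformly to $\Theta^\wedge$. Replacing $\pi_j(\boldsymbol v)$ by $1-\pi_j(\mathbf 1-\boldsymbol v)$ gives $\Theta^\vee$. This proves part 1.

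### B. Evaluation of the Extremal Systems

The variable $X$ has the law of $\min_j\omega_j+\min_j\tilde\omega_j-1$. Its mean is $\frac1{d+1}+\frac1{\tilde d+1}-1<0$, and it is positive with positive probability. Hence $\rho<1$, and the infimum defining $\rho$ is attained at some $\lambda>0$.

The law of $X$ is symmetric in the two degrees, so to bound $\rho$ we may assume $d\ge\tilde d$. Since $\Pr(\min_j\omega_j>t)\le e^{-dt}$,
$$\rho\le\mathbb E\,e^{(d/2)\min_j\omega_j}\ \mathbb E\,e^{-(d/2)\tilde\omega_1}\le2\cdot\frac2d.$$

Put $\Lambda=(\max\varphi_0')(\max\psi_0')$, and assume $\Lambda\rho\le1$. On a profile $Q$, the system built from minima acts by
$$T^\wedge[Q](x)=\mathbb E\,\varphi_0\big(v(x+\min_j\omega_j)\big),\qquad v(y)=\mathbb E\,\psi_0\big(Q(y-\max_j\tilde\omega_j)\big).$$
For $0\le m<s$, take $Q(x)=\min\{1,m+e^{\lambda x}\}\in\mathcal Q(s)$. The Lipschitz bounds on $\varphi_0$ and $\psi_0$ give
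$$T^\wedge[Q](x)\le h(m)+\Lambda\rho\,e^{\lambda x}\le h(m)+e^{\lambda x}.$$
Thus $\Theta^\wedge(s)\le\overline\theta(Q)\le h(m)-m$.

For $s<m\le1$, take $P(x)=\max\{0,m-e^{-\lambda x}\}\in\mathcal P(s)$. Since $\min_j\tilde\omega_j-\max_j\omega_j$ also has the law of $X$, the same computation gives $T^\vee[P](x)\ge h(m)-e^{-\lambda x}$. Thus $\Theta^\vee(s)\ge h(m)-m$. Together with (14) and the continuity of $h$, these bounds prove the two formulas.

If $h(u_1)<u_1$, then $\Theta^\wedge(u_1)<0$. By part 1, some member of $\mathcal C$ has $\Theta(u_1)<0$, and hence $s_+\le u_1$. If $h(u)>u$ on $[s,1)$, then $\Theta^\vee(s)>0$. Some member of $\mathcal C$ then has $\Theta(s)>0$, and Lemma 2 gives $s_-=1$. This proves part 2.

### C. The Counterexample

For small $\tau>0$, let
$$h(u)=u+\tau(1-u)(u-\tfrac14)(u-\tfrac12),\qquad\varphi(\boldsymbol v)=\frac1d\sum_jh(v_j),\qquad\psi(\boldsymbol u)=\frac1{\tilde d}\sum_ju_j.$$
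This system is smooth. Since $\triangle\varphi=h''$ and $\triangle\psi=0$, the weight $\mu$ is constant. Thus $V(u)$ is a positive multiple of
$$\int_u^1(1-t)(t-\tfrac14)(t-\tfrac12)\,dt.$$
This integral is positive on $[\frac12,1)$. Its minimum on $[0,\frac12]$ is attained at $\frac14$ and equals $9/1024$. So $1$ is the unique global minimizer of $V$.

All members of $\mathcal C$ have this same $V$. For small $\tau$ we have $\Lambda=1+O(\tau)\le1/\rho$, and $h(\frac38)<\frac38$. Part 2 supplies a member with $s_+\le\frac38$. ∎

## V. Proof of Theorem 3

All constants in Sections V-A and V-B, including those in $O(\cdot)$, depend only on $r,M,d,\tilde d$. By (A), the functions $\mu$ and $h'$ and their reciprocals are bounded and holomorphic on $\Omega$, and positive at real points. The constant $C$ is chosen last. Taking it large makes $k^2\delta$ as small as needed.

### A. Construction of the Potentials

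Put $N[Y]=H[Y]-h-Y'/\mu$. Then $N[0]=0$, and since $V_k(1)=0$, recursion (7) reads
$$V_{k+1}(u)=\int_1^u\{t-h(t)-N[V_k](t)\}\mu(t)\,dt.\tag{17}$$

**Lemma 4.** *There are constants $c_0,C_0>0$ with the following property. Let $D\subset\Omega$ be the disc with center $u$ and radius $\sigma$. Let $Y$ and $\tilde Y$ be holomorphic on $D$ and bounded there by $\eta\le c_0\sigma^2$. Then $H[Y]$ is well defined and holomorphic near $u$, and*
$$|N[Y](u)-N[\tilde Y](u)|\le C_0\,\eta\,\sigma^{-3}\sup_D|Y-\tilde Y|.\tag{18}$$
*If $u$ is real and $Y$ is real on the real axis, then $H[Y](u)$ is real.*

*Proof.* Choose $c_0$ so that $|Y|<2c_0\sigma^2$ implies $|Z|\le\sigma^2/16$. For such $Y$, Cauchy's estimate gives $|Z'|\le\sigma/8$ on the concentric disc of radius $\sigma/2$.

Consider $P''=Z'(P)/2$ with $|P(0)-u|<\sigma/10$ and $|P'(0)|<\sigma/3$. The solution remains in the smaller disc for $|x|\le1$, because $\frac1{10}+\frac13+\frac1{32}<\frac12$. It depends holomorphically on the initial data and on $Y$, and so does $T[P](0)$.

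Changing the sign of $P'(0)$ reflects $P$ and leaves $T[P](0)$ unchanged. Hence $T[P](0)$ is holomorphic in $P'(0)^2$. Substituting $P'(0)^2=Z(P(0))$ shows that $H$ is well defined and holomorphic in both the point and $Y$. In the real case, the complex conjugate of $P(x)$ is either $P(x)$ or $P(-x)$, so $H[Y](u)$ is real.

We next compute the derivative of $H$ at $Y=0$. Replacing $Y$ by $\tau^2Y$ replaces $P(x)$ by $P(\tau x)$. Expand (4) in $\tau$ using centered window variables, which are independent with mean $0$ and variance $1/12$. As in [5], this gives
$$H[\tau^2Y](u)=h(u)+\frac{\tau^2}{24}\Big\{2h'P''(0)+\big(\varphi_0'\,\triangle\psi+\psi_0'^{\,2}\,\triangle\varphi+\varphi_0'\,\psi_0''\big)P'(0)^2\Big\}+o(\tau^2),$$
where $\varphi_0'$ and $\triangle\varphi$ are evaluated at $\psi_0(u)$. By (3), the expression in braces equals
$$h'Z'+h'(\ln(\mu h'))'Z=(\mu h'Z)'/\mu=24Y'/\mu.$$
So the map $Y\mapsto N[Y](u)$ has zero derivative at $Y=0$.

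By (A), $H[Y](u)-h(u)=O(\sigma)$ on the ball $\sup_D|Y|<2c_0\sigma^2$. Cauchy's estimate bounds its second derivative in $Y$ by $O(\sigma/\sigma^4)$ on the ball of half that radius. The first derivative of $N$ is therefore $O(\eta\sigma^{-3})$ on the ball of radius $\eta$, which proves (18). ∎

Define
$$q(u)=1-\inf\{t>0:\ 1+(u-1)/t\in\Omega\}.$$
The set $\Omega$ is convex and lies between the discs of radii $r$ and $1+r$ centered at $1$. Consequently $\Omega=\{q>0\}$, the function $q$ is $(1/r)$-Lipschitz, and $|u-1|\le(1+r)(1-q(u))$. Also $q$ is affine along each ray from $1$. Integration along the segment from $1$ to $u\in\Omega$ gives
$$\int_1^u q(t)^{-2j-3}\,|dt|\le\frac{1+r}{2j+2}\,q(u)^{-2j-2}.\tag{19}$$

**Lemma 5.** *There are constants $C_1,C_2,B$ such that, for every $j\ge0$, the function $V_{j+1}$ is holomorphic on the convex set $\Omega_j=\{q>jB\sqrt\delta\}$ and satisfies there*
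$$|V_{j+1}-V_j|\le C_1\delta\,(j!)^2\left(\frac{C_2\delta}{q^2}\right)^j,\qquad|V_{j+1}|\le2C_1\delta.\tag{20}$$

*Proof.* We shall choose $B$ so that $B^2\ge2C_2$ and $c_0r^2B^2\ge8C_1$. The first bound in (20) is then at most $C_1\delta2^{-j}$ on $\Omega_j$. Since the sets $\Omega_j$ decrease, the second bound follows from the first by summation.

For $j=0$, the claim follows from (3) with a suitable $C_1$. Assume it up to index $j$. Let $u\in\Omega_{j+1}$ and $\sigma=rq(u)/(j+2)$. On the disc with center $u$ and radius $\sigma$,
$$q>\frac{j+1}{j+2}\,q(u)>jB\sqrt\delta.$$
So the disc lies in $\Omega_j$, and $q^{-2j}\le e^2q(u)^{-2j}$ on it. Furthermore $\sigma\ge rB\sqrt\delta/2$, so $2C_1\delta\le c_0\sigma^2$. Lemma 4 shows that $N[V_{j+1}]$ is holomorphic on $\Omega_{j+1}$ and that
$$|N[V_{j+1}](u)-N[V_j](u)|\le\frac{2e^2C_0C_1\delta\,(j+2)^3}{r^3}\cdot\frac{C_1\delta\,(j!)^2(C_2\delta)^j}{q(u)^{2j+3}}.$$
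Insert this in (17), and use (19) together with $(j+2)^3/(2j+2)\le4(j+1)^2$. This proves (20) at index $j+1$ with
$$C_2=8e^2C_0C_1(1+r)r^{-3}\sup_\Omega|\mu|.$$
This constant does not depend on $B$, so the required choice of $B$ is possible. ∎

On $[0,1]$ we have $q\ge q_0=r/(1+r)$. For large $C$, the fixed neighborhood $\Omega'=\{q>q_0/2\}$ of $[0,1]$ lies in $\Omega_k$. Thus $V_k$ and $V_{k+1}$ are holomorphic and $O(\delta)$ on $\Omega'$, and real at its real points.

By (7), $u-H[V_k](u)=(V_{k+1}-V_k)'(u)/\mu(u)$. Cauchy's estimate and (20) therefore give a constant $C_3\ge1$ such that
$$|H[V_k](u)-u|\le\theta/4\quad\text{on }[0,1],\qquad\theta:=C_3\delta\,(C_3k^2\delta)^k.\tag{21}$$
For large $C$, we have both $\theta\le\delta$ and $(1+\max_{[0,1]}\mu)\,\theta\le\varepsilon_k$.

### B. Comparison Profiles

Define
$$Y_+(u)=V_k(u)+\theta\int_1^u\mu,\qquad Y_-(u)=V_k(u)-\theta\int_1^u\mu+\theta.$$
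Both functions are $O(\delta)$ on $\Omega'$. Lemma 4, on discs of a fixed radius, gives $H[Y_\pm]-H[V_k]=\pm\theta+O(\delta\theta)$ on $[0,1]$. With (21), we obtain for small $\delta$
$$\theta/2\le\pm\{H[Y_\pm](u)-u\}\le2\theta\qquad(0\le u\le1).\tag{22}$$

Let $P$ solve (6) for $Y=Y_\pm$, with $P(0)=u\in[0,1]$ and $p=P'(0)>0$. The relation $P'^2=Z(P)$ is conserved. Hence
$$T[P](x)=H[Y_\pm](P(x))\tag{23}$$
as long as $P(x)\in[0,1]$.

We also need to control $P$ within one window of its starting point. Put $w=P''(0)$. The functions $Z,Z',Z''$ are $O(\delta)$ near $[0,1]$, so $p+|w|=O(\sqrt\delta)$. The linear equation $(P')''=\frac12Z''(P)P'$ yields
$$P'(x)=p+wx+O\big(\delta(p+|w|)x^2\big),\qquad|x|\le1.\tag{24}$$
Linearizing (4) at the constant $u$ gives
$$T[P](0)=h(u)+h'(u)\,\mathbb E\{P(\omega_1-\tilde\omega_1)-u\}+O\Big(\sup_{[-1,1]}|P-u|^2\Big).$$
Since $\omega_1-\tilde\omega_1$ has mean $0$ and variance $1/6$, it follows from (24) that
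$$H[Y_\pm](u)=h(u)+\frac{h'(u)}{12}\,w+O\big(\sqrt\delta\,(p+|w|)\big).\tag{25}$$

*Proof of assertion 1.* The hypothesis gives $Y_+>\theta$ on $[0,s]$, while $Y_+(1)=0$. Let $u_*\in(s,1]$ be the first zero of $Y_+$. Take $Y=Y_+$ and $P(0)=0$. Then $p=\sqrt{Z(0)}\ge c_1\sqrt\theta$ for a constant $c_1>0$.

If $w\ge p/2$, then (25) and $h(0)\ge0$ give $H[Y_+](0)\ge c_2\sqrt\theta$ with $c_2>0$. For small $\delta$ this contradicts the upper bound $2\theta$ in (22). Hence $w<p/2$, and (24) shows that $P'>0$ on $[-1,0]$.

For $x\ge0$, the solution increases to $u_*$, which it reaches at some $x_*\in(0,\infty]$. If $x_*$ is finite, then $P'(x_*)=0$, so $P$ is symmetric about $x_*$. In that case $P\le u_*$ on $[x_*,x_*+1]$, because $P$ increases on $[-1,x_*]$.

Let $\hat P$ equal $0$ on $(-\infty,0]$, equal $P$ on $[0,x_*)$, and equal $u_*$ from $x_*$ onward. Then $\hat P\in\mathcal P(s)$ and $\hat P\ge P$ on $[-1,x_*+1]$. By monotonicity at real points, (22) and (23),
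$$T[\hat P](x)\ge T[P](x)\ge\hat P(x)+\theta/2\qquad(0\le x\le x_*).$$
The bound $T[\hat P]\ge\hat P+\theta/2$ extends to $x>x_*$, since $T[\hat P]$ is nondecreasing. Thus $\Theta(s)\ge\theta/2>0$. The last claim of assertion 1 is Lemma 2. ∎

*Proof of assertion 2.* Now $Y_-(1)=\theta$, and $Y_-$ is negative somewhere in $[0,1]$. Let $u_*<1$ be its last zero in $[0,1]$. Take $Y=Y_-$ and $P(0)=1$, so that again $p\ge c_1\sqrt\theta$.

If $w\le-p/2$, then (25) gives $H[Y_-](1)\le1-c_2\sqrt\theta$, contrary to (22). Hence $w>-p/2$, and (24) shows that $P'>0$ on $[0,1]$.

As $x$ decreases from $0$, the solution falls to $u_*$, which it reaches at some $x_*\in[-\infty,0)$. It is symmetric about $x_*$ if $x_*$ is finite. Let $\hat Q$ equal $u_*$ up to $x_*$, equal $P$ on $(x_*,0]$, and equal $1$ on $[0,\infty)$. Then $\hat Q\le P$ on $[x_*-1,1]$.

By (22) and (23), $T[\hat Q]\le\hat Q-\theta/2$ on $[x_*,0]$. The same bound holds for $x<x_*$ by monotonicity. Theorem 1 gives $\Theta(s)\le-\theta/2$ for every $s\in(u_*,1)$, so $s_+\le u_*<1$. ∎

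### C. Sharpness of the Margin for $V$

For $\beta\in[\frac14,1]$ and small $\tau>0$, put
$$h(u)=u+\tau(1-u)(u-\tfrac14)(u-\beta),\qquad F(z_1,z_2)=\tfrac23(z_1+z_2)-\tfrac13z_1z_2.$$
The inverse of $F_0$ is $\chi(t)=2-\sqrt{4-3t}$, which has $\chi'>0$ and $\chi''>0$. Let
$$g=\chi\circ h,\qquad\varphi(v_1,v_2)=F(g(v_1),g(v_2)),\qquad\psi(u)=u.$$
These systems are smooth and satisfy (A) with $r=\tilde r=1/10$ and a fixed $M$. The quantity $\delta$ lies between two positive constant multiples of $\tau$, uniformly in $\beta$.

Since $F$ is affine in each argument, Proposition 1 applies with $a=g$ and with $b$ and $G$ the identity. Also $\triangle\varphi/\varphi_0'=g''/g'$, so $\mu=\chi'(h)/g'(1)$. Formulas (8) and (3) become
$$S(g(u))=\int_u^1\{h(t)-t\}\chi'(h(t))\,h'(t)\,dt,\qquad g'(1)V(u)=\int_u^1\{h(t)-t\}\chi'(h(t))\,dt.$$
The function $h(t)-t$ vanishes at $\frac14$ and at $1$. Integration by parts therefore gives
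$$g'(1)V(\tfrac14)-S(g(\tfrac14))=\frac12\int_{1/4}^1\{h(t)-t\}^2\chi''(h(t))\,h'(t)\,dt\ge c_3\tau^2,\tag{26}$$
where $c_3>0$ is independent of $\beta$ and of small $\tau$.

The value $S(g(\frac14))$ is continuous in $\beta$. It is positive at $\beta=\frac14$, and at most a negative constant times $\tau$ at $\beta=1$. Choose $\beta\in(\frac14,1)$ so that it equals $-\tau^3$. Then $z_+<1$, and Proposition 1 gives $s_+<1$.

On the other hand, the minimum of $V$ on $[0,\beta]$ is attained at $\frac14$. By (26), it exceeds $c\delta^2$ for a fixed $c>0$ and all small $\tau$. Hence $V>c\delta^2$ on $[0,s]$ for some $s\in(\beta,1)$, and $h$ has no FP in $[s,1)$. Assertion 1 with margin $c\delta^2$ would give $s_-=1$, which is false. This completes the proof of Theorem 3. ∎
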